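# A Sharp Threshold for Commitment with Signaling against Random Follower Types

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Bayesian Stackelberg game with signaling, the follower reports his private type and then receives a signal about the leader's hidden action. Li and Zhu showed that signaling never lowers the leader's payoff. We determine how far this can be strengthened in random games. The leader has $M$ actions. The follower has a fixed number $N$ of actions and $K$ equally likely types. His centered payoff rows are i.i.d. from a permutation-invariant density with exponential decay and finite Fisher information, as with Gaussian payoffs.

Suppose the leader earns $1$ if the follower takes a designated action and $0$ otherwise, and let $M\to\infty$. Without signaling, her expected payoff tends to $1/N$ once $K/M\to\infty$. With signaling, it tends to $1$ if and only if $m=K^{4/(M(N-1))}$ is $o(M)$, and to $1/N$ if and only if $m/M\to\infty$. Signaling thus offsets $M^{M(N-1)/4}$ types and no more, up to a factor $e^{O(M)}$. For arbitrary bounded leader payoffs, we give upper and lower bounds governed by the same number $m$.

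## 1 Introduction

A leader who commits to a mixed strategy knows its realization, while her follower does not. The follower, in turn, may know his payoffs while she does not. Li and Zhu (2022) study this double-sided asymmetry in the signaling Bayesian Stackelberg game (`sigBSG`), where the leader attaches a signaling scheme to each possible report. They ask which side's information matters more. Their Corollary 1 states that $V_{\rm sig}\ge V_{\rm BSE}$, where $V_{\rm sig}$ and $V_{\rm BSE}$ are the leader's optimal payoffs with and without signaling.

This inequality holds however much either player knows, so it leaves a quantitative question open: *How much private information can a hidden action offset?*

We answer this question for $K$ equally likely types with independent random payoffs, under the symmetry, tail and smoothness conditions of Assumption 1. The number $N$ of follower actions is fixed, and the leader has $M$ actions. The answer depends on $K$ through
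$$m:=K^{4/(M(N-1))}.$$
In this model we make three contributions.

1. **Bounds for every leader payoff matrix with entries in $[0,1]$.** Rank the leader's actions by the best payoff each can bring her. If $r\gg m$, she can nearly secure the best payoff of her $r$-th action. If $r\ll m$, her top $r$ actions bring her almost nothing beyond what they would against a follower who acts uniformly at random (Theorem 1).

2. **A sharp threshold.** When the leader wants one particular action, her expected payoff falls from $1$ to $1/N$ at
$$\log K=\tfrac14M(N-1)\log M+O(M),$$
and the window has width of order exactly $M$ (Theorem 2). Without signaling, the fall is complete once $K\gg M$. When $m=M^{\alpha+o(1)}$ with $0<\alpha<1$, the entropy that her hidden action needs for a payoff near $1$ is asymptotically $\log m$ (Corollary 1).

3. **A lower bound for learning.** The two sides of the threshold together give games in which an unknown prior forces linear regret for $(cM)^{M(N-1)/4}$ rounds (Theorem 3).

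## 2 A Running Example

Consider a large version of the market game of Li and Zhu. An incumbent secretly invests in one of $M$ products. A start-up either leaves and earns $0$, or enters and earns $g^\theta_i$, where $\theta$ is his type and $i$ is the product. The numbers $g_i^\theta$ are independent standard Gaussians, drawn once and known to both players. The incumbent earns $1$ if the start-up leaves and $0$ otherwise. Here $N=2$ and $m=K^{4/M}$. As $M\to\infty$, her expected payoffs are as follows.

| Number of types | Without signaling | With signaling |
|---|---|---|
| $K\gg M$ and $K^{4/M}\ll M$ | $1/2$ | $1$ |
| $K\approx(aM)^{M/4}$, $a>0$ fixed | $1/2$ | bounded away from $1/2$ and $1$ |
| $K^{4/M}\gg M$ | $1/2$ | $1/2$ |

An informal argument explains the exponent. The incumbent randomizes over all products and nearly always advises leaving. Occasionally she advises entering, mainly when this is profitable for the reported type. That advice is what she pays for obedience.

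The dangerous deviation is to report a type with nearly opposite payoffs and then do the opposite of the advice. The start-up keeps almost the same information but now usually enters, which can gain him order $M^{-1/2}$. Among $K$ types, the best available opposite is wrong by about $K^{-1/M}$ per product. The resulting loss is of second order, about $K^{-2/M}$. Gain and loss balance when $K^{4/M}\approx M$. We will show that a scheme of this kind works below that point and that no scheme works above it.

### 2.1 Related Works

**Signaling Commitment.** With a single follower of known type, signaling does not help (Conitzer and Korzhyk, 2011). With private types it can, and an optimal incentive-compatible commitment is computable by linear programming (Xu et al., 2016). Li and Zhu (2022) describe the commitment geometrically in the belief space. We know of no earlier asymptotic analysis of its value in random games.

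**Information Design.** Castiglioni et al. (2022) study menus of signaling schemes under a fixed prior on states. Eliciting the type is worthless in certain binary-action models (Kolotilin et al., 2017; Guo and Shmaya, 2019). The closest quantitative result is that of Candogan and Strack (2023): elicitation can gain a factor equal to the number of types, and no more. Their example is built so that types are indifferent among reports. Our gain occurs in typical games of a random model, with strict incentives for almost all types, and we locate the point at which further types destroy it.

**Techniques.** Convexity of the agent's indirect utility is standard in screening (Rochet, 1987). In a fixed large dimension $D$, the sampling error $K^{-2/D}$ for convex Lipschitz functions on a bounded domain follows from Bronshtein (1976). We need constants that do not grow with $D$, and obtain them by smoothing, in the spirit of Wyner's (1975) soft covering. Our signals have the logit form familiar from rational inattention (Matějka and McKay, 2015). Giving all reports a common budget is reminiscent of Jackson and Sonnenschein (2007).

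## 3 Signaling in Random Bayesian Stackelberg Games

We write $[n]=\{1,\dots,n\}$, and $\Delta_n$ for the probability simplex. The symbols $\langle\cdot,\cdot\rangle$ and $|\cdot|$ denote the Euclidean inner product and norm, for both vectors and matrices. Row $i$ of $F$ is $F_i$. For $\tau:[N]\to[N]$, column $j$ of $F\circ\tau$ is column $\tau(j)$ of $F$. Logarithms are natural.

### 3.1 The Model

The leader's payoff matrix $L\in[0,1]^{M\times N}$ is deterministic, and $N\ge2$. The follower's type $\theta$ is uniform on $[K]$, and his payoff matrix is $F^\theta$. Adding a constant to a row of $F^\theta$ does not affect his choices. We therefore center the rows, so that they lie in
$$H=\Big\{f\in\mathbb R^N:\sum_jf_j=0\Big\}.$$
A type has $D=M(N-1)$ parameters, and $m=K^{4/D}$.

**Assumption 1.** The centered rows $F_i^\theta$ are i.i.d. with a density $p$ on $H$ such that:

1. $p$ is invariant under permutations of the coordinates;
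2. $p(f)\le Ae^{-|f|/A}$ for some $A>0$;
3. $p$ is weakly differentiable and $J:=\int|\nabla p|^2/p<\infty$.

This holds when the uncentered entries are i.i.d. Gaussian, logistic or Laplace, and it holds in the running example. After multiplying the follower's payoffs by a constant, we may assume
$$p(f)\le Ce^{-4N|f|}.\tag{1}$$
Throughout, $c$ and $C$ denote positive constants that depend only on $N$ and $p$.

The leader sees all the matrices and then announces a commitment $\sigma=(x,(Q^\theta)_{\theta\in[K]})$. Here $x\in\Delta_M$ is her mixed strategy, and each $Q^\theta$ is a nonnegative $M\times N$ matrix with row sums $x$. The entry $Q^\theta_{ij}$ is the probability that she plays $i$ and sends signal $j$ after report $\theta$.

### 3.2 The Solution Concept

A *plan* $(\theta',\tau)$ consists of a report and a map $\tau:[N]\to[N]$ from signals to actions. It gives type $\theta$ the utility $\langle F^\theta\circ\tau,Q^{\theta'}\rangle$. Its *outcome* is the joint distribution $O$ of the two players' actions.

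Call a finite nonempty set of nonnegative matrices *admissible* if all its members have the same row sums $x\in\Delta_M$ and it is closed under column permutations. The set $\mathcal O$ of outcomes of any commitment is admissible, since the follower can permute his responses. Our upper bounds use only this property, so they also hold for larger finite signal sets.

Type $\theta$ chooses $O^\theta\in\arg\max_{O\in\mathcal O}\langle F^\theta,O\rangle$, and
$$V_{\rm sig}=\sup_\sigma\frac1K\sum_\theta\langle L,O^\theta\rangle.$$
All our bounds hold under any tie-breaking rule. Restricting to uninformative signals gives $V_{\rm BSE}$. Expectations of these values are over the draw of the game.

Let $\bar L_i$ be the mean of row $i$, and let $b=\max_i\bar L_i$. Let $\ell_1\ge\dots\ge\ell_M$ be the sorted row maxima of $L$, with $\ell_{M+1}=0$. In the *deterrence game*, $L_{ij}=\mathbf 1\{j=1\}$, so $b=1/N$ and $\ell_1=\dots=\ell_M=1$.

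The following benchmark is a standard uniform convergence argument, given in the appendix.

**Proposition 1.** *Under Assumption 1, $b\le\mathbb EV_{\rm BSE}\le b+C\sqrt{M/K}$.*

## 4 Equilibrium Payoff Characterization

### 4.1 The Limits of Signaling

Against the full distribution of types, symmetry holds the leader to $b$. Any further gain must exploit the particular $K$ types that were drawn. We bound this gain by smoothing them.

Fix $\delta\in(0,1]$. Let $F$ be a fresh payoff matrix, let $Z$ be an independent standard Gaussian in $H^M$, and put $Y=F+\delta Z$. Write $\varphi$ for the density of $\delta Z$ and $q$ for the density of $Y$. Define
$$\hat q(y)=\frac1K\sum_\theta\varphi(y-F^\theta),\qquad \mathcal E=\int_{H^M}\Big(|y|\,|\hat q-q|+\delta^2|\nabla\hat q-\nabla q|\Big)dy .$$

**Lemma 1.** *There is a constant $C_1$ such that $\mathbb E\mathcal E\le e^{-3M}$ whenever $m\ge C_1^4$ and $\delta=C_1m^{-1/4}$.*

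The proof is a variance computation and appears in the appendix.

Let $\Xi=\nabla q(Y)/q(Y)$. Its rows are independent and have mean zero. Since convolution does not increase Fisher information, $\mathbb E|\Xi_i|^2\le J$. For an admissible set $\mathcal O$, put
$$\kappa(\mathcal O)=\mathbb E_Y\max_{O\in\mathcal O}|\langle O,\Xi\rangle|\ \le\ \sum_ix_i\,\mathbb E|\Xi_i|\ \le\ \sqrt J.\tag{2}$$

**Lemma 2.** *For every realization of the game, every admissible $\mathcal O$, all optimal choices $O^\theta\in\mathcal O$ and every $S\subseteq[M]$,*
$$\frac1K\sum_\theta\sum_{i\in S}\sum_j(L_{ij}-\bar L_i)O^\theta_{ij}\ \le\ C|S|^{1/4}\big(\delta^2\kappa(\mathcal O)+\mathcal E\big)^{1/2}.$$

*Proof.* Let $W_{ij}=L_{ij}-\bar L_i$ for $i\in S$, and let the other rows of $W$ be zero. Then $W\in H^M$, its entries lie in $[-1,1]$, and $|W|\le\sqrt{N|S|}$. Denote the left side of the claim by $\Phi$.

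The function $h(y)=\max_{O\in\mathcal O}\langle y,O\rangle$ on $H^M$ is convex and $1$-Lipschitz. Differences of outcomes lie in $H^M$, so the maximizer $O(y)$ is unique for almost every $y$. For $t>0$, optimality of $O^\theta$ gives
$$t\langle W,O^\theta\rangle\le h(F^\theta+tW)-h(F^\theta).$$
By Jensen's inequality,
$$h(F^\theta+tW)\le\int h(y+tW)\,\varphi(y-F^\theta)\,dy.$$
We also have $h(F^\theta)\ge h(y)+\langle O(y),F^\theta-y\rangle$. Integrate this against $\varphi(y-F^\theta)$, using the identity $(F^\theta-y)\varphi(y-F^\theta)=\delta^2\nabla\varphi(y-F^\theta)$. Averaging over types yields
$$t\Phi\le\int\big[h(y+tW)-h(y)\big]\hat q(y)\,dy-\delta^2\int\langle O(y),\nabla\hat q(y)\rangle\,dy.$$
The bracket is $2$-Lipschitz in $y$, while $\int(\hat q-q)=0$ and $|O(y)|\le1$. Replacing $\hat q$ by $q$ therefore costs at most $2\mathcal E$:
$$t\Phi\le\mathbb E_Y[h(Y+tW)-h(Y)]+\delta^2\kappa(\mathcal O)+2\mathcal E.\tag{3}$$

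Put $g(y)=\langle W,O(y)\rangle$. Then $|g|\le1$ and $h(y+tW)-h(y)\le t\,g(y+tW)$. Both $q$ and $\mathcal O$ are invariant under column permutations, so $\mathbb E_YO(Y)$ has equal columns. Hence $\mathbb E_Yg(Y)=0$, and
$$\mathbb E_Yg(Y+tW)\le\int|q(y-tW)-q(y)|\,dy\le t\,\mathbb E|\langle W,\Xi\rangle|\le t\sqrt J\,|W|.$$
Substituting in (3) gives
$$\Phi\le t\sqrt J\,|W|+\frac{\delta^2\kappa(\mathcal O)+2\mathcal E}{t}.$$
Optimizing over $t$ proves the claim. ∎

### 4.2 Paying with Information

We next give most types a signal that they strictly prefer to any use of any other type's signal. For $f\in\mathbb R^N$ and $v\in\Delta_N$, define
$$\Lambda(f)=\log\Big(\frac1N\sum_je^{f_j}\Big),\qquad\pi(f)_j=\frac{e^{f_j}}{\sum_ke^{f_k}},\qquad I(v)=\sum_jv_j\log(Nv_j).$$
Direct expansion gives
$$\langle f,v\rangle=\Lambda(f)+I(v)-\mathrm{KL}(v\,\|\,\pi(f)).\tag{4}$$
We have $\nabla\Lambda=\pi$, and the Hessian of $\Lambda$ has eigenvalues in $[0,1]$. Thus $\Lambda$ and $\pi$ are $1$-Lipschitz, and
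$$\mathrm{KL}(\pi(f)\,\|\,\pi(f'))\le\tfrac12|f-f'|^2.\tag{5}$$

For nonzero $f\in H$ and $\beta>0$, the derivative of $I(\pi(\beta f))$ in $\beta$ is $\beta\operatorname{Var}_{j\sim\pi(\beta f)}(f_j)>0$. So $R(\beta)=\mathbb E_{f\sim p}I(\pi(\beta f))$ is strictly increasing.

We give each type the information budget $R(1)$, less a price $w_\theta=w(F^\theta)$. That is, we define a number $\beta_\theta$ and a row-stochastic matrix $P^\theta$ by
$$P_i^\theta=\pi(\beta_\theta F_i^\theta),\qquad\frac1M\sum_iI(P_i^\theta)=R(1)-w_\theta.\tag{6}$$
The price-adjusted advantage of truthful, obedient play over the plan $(\theta',\tau)$ is
$$\Gamma_\theta(\theta',\tau)=\frac{\beta_\theta}M\Big(\langle F^\theta,P^\theta\rangle-\langle F^\theta\circ\tau,P^{\theta'}\rangle\Big)+w_\theta-w_{\theta'}.$$

**Lemma 3.** *Suppose $m\le M^2$. There are a constant $\zeta>0$ and a set of* regular *payoff matrices such that the following holds for every measurable price $w:H^M\to[0,\zeta]$.*

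1. *For every regular type, (6) has a unique positive solution, and $\beta_\theta\in[1/2,3/2]$.*
2. *For each $\theta$, with probability at least $1-C/M$, type $\theta$ is regular and every plan $(\theta',\tau)\ne(\theta,\mathrm{id})$ with $\theta'$ regular satisfies*
$$\Gamma_\theta(\theta',\tau)\ge\begin{cases}c\,m^{-1/2}&\text{if $\tau$ is a permutation},\\ c&\text{otherwise}.\end{cases}$$

The idea is that the budgets cancel in (4). For a permutation, what remains is a divergence between two signals, and $K$ random signals in $D$ dimensions are well separated. The full proof is in the appendix.

In both constructions below, an irregular report receives a constant signal. This creates no additional deviation for a regular type, who can obtain the same outcomes from his own report with a constant $\tau$.

### 4.3 The Threshold

The two arguments meet at the same scale.

**Theorem 1.** *Under Assumption 1, for all $M$ and $K$, every $L\in[0,1]^{M\times N}$ and every $r\in[M]$,*
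$$\max\{b,\ell_r\}-C\Big(\frac mr\Big)^{1/3}\ \le\ \mathbb EV_{\rm sig}\ \le\ \max\{b,\ell_{r+1}\}+C\Big(\frac rm\Big)^{1/4}+Ce^{-M}.$$

*Proof.* Let $S$ consist of $r$ rows with the largest maxima.

*Upper bound.* If $m<C_1^4$, the claim is trivial for $C\ge C_1$. Otherwise take $\delta$ from Lemma 1. By Lemma 2 and (2), every commitment earns at most
$$\sum_{i\in S}x_i\bar L_i+\sum_{i\notin S}x_i\ell_{r+1}+Cr^{1/4}\big(\delta+\sqrt{\mathcal E}\big).$$
The two sums total at most $\max\{b,\ell_{r+1}\}$. Lemma 1 gives $r^{1/4}\,\mathbb E\sqrt{\mathcal E}\le M^{1/4}e^{-3M/2}\le e^{-M}$.

*Lower bound.* Proposition 1 gives $\mathbb EV_{\rm sig}\ge b$. For the bound involving $\ell_r$, we may assume $m<r$. Put $\eta=(m/r)^{1/3}$. Let $Q^*$ place mass $1/r$ on a maximal entry of $L$ in each row of $S$. Apply Lemma 3 with $w=0$, and give each regular report the scheme
$$Q^\theta=(1-\eta)Q^*+\frac\eta MP^\theta.\tag{7}$$
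The row sums do not depend on $\theta$, so this is a commitment.

On the common part $Q^*$, a deviation gains at most
$$X_\theta=\max_\tau\langle F^\theta\circ\tau-F^\theta,Q^*\rangle.$$
For each of the $N^N$ maps $\tau$, this inner product is an average of $r$ independent centered variables of bounded variance. Hence $\mathbb EX_\theta^2\le C/r$.

On the event of Lemma 3, every deviation loses at least $c\eta m^{-1/2}$ on the second part of (7). So $Q^\theta$ is the unique optimal outcome for type $\theta$, except with probability at most
$$\frac{Cm}{\eta^2r}+\frac CM\le C\eta.$$
This outcome pays the leader at least $(1-\eta)\ell_r$, and all other outcomes pay at least zero. Thus $\mathbb EV_{\rm sig}\ge\ell_r-C\eta$. ∎

In (7), the leader's actions have two roles. The top $r$ actions earn her payoff, while a small mass spread over all $M$ actions supplies the information with which she pays the follower.

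For the deterrence game we also control the critical window.

**Theorem 2.** *Consider the deterrence game under Assumption 1, with $N$ and $p$ fixed, $M\to\infty$ and $K=K(M)$.*

1. *$\mathbb EV_{\rm sig}\to1$ if and only if $m/M\to0$.*
2. *$\mathbb EV_{\rm sig}\to1/N$ if and only if $m/M\to\infty$.*
3. *If $m/M\to a\in(0,\infty)$, every limit point $V_*$ of $\mathbb EV_{\rm sig}$ satisfies*
$$c\min\{1,a^{-1/4}\}\le V_*-\frac1N\le Ca^{-1/4}\qquad\text{and}\qquad V_*\le1-c\min\{1,a^2\}.$$

*Proof.* Theorem 1 with $r=M$ gives both "if" statements and the bound $Ca^{-1/4}$. The other two bounds in part 3 are proved in the appendix. The "only if" statements follow by passing to a subsequence on which $m/M$ converges in $[0,\infty]$. ∎

Part 3 also shows that the exponent $1/4$ in the upper bound of Theorem 1 cannot be increased.

We record one more consequence of Lemma 2 for the deterrence game. Suppose $M,m\to\infty$, and take $\delta$ from Lemma 1. The event $\mathcal E\le e^{-M}$ then has probability tending to one. If a commitment earns $V$, the left side of Lemma 2 is at least $(1-1/N)\sum_{i\in S}x_i-(1-V)$. On that event, uniformly over commitments and sets $S$,
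$$\sum_{i\in S}x_i\le2(1-V)+C(|S|/m)^{1/4}+o(1).\tag{8}$$
This determines how much the leader has to hide. Write $\operatorname{Ent}(x)$ for the Shannon entropy of her mixed strategy.

**Corollary 1.** *In the setting of Theorem 2, suppose $m=M^{\alpha+o(1)}$ with $0<\alpha<1$. There are commitments with expected payoff $1-o(1)$ and*
$$\operatorname{Ent}(x)\le(1+o(1))\frac{4\log K}{M(N-1)}.$$
*Conversely, with probability tending to one, every commitment that earns at least $1-\epsilon$ has*
$$\operatorname{Ent}(x)\ge(1-2\epsilon-o(1))\frac{4\log K}{M(N-1)}.$$

*Proof.* The fraction equals $\log m$. For the first claim, use (7) with $r=\lceil m\log M\rceil$. Then $\eta\to0$ and $\operatorname{Ent}(x)\le\log2+\log r+\eta\log M$.

For the second, the set $S=\{i:x_i\ge(\log M)/m\}$ has at most $m/\log M$ elements. By (8), its mass is at most $2\epsilon+o(1)$. Every other action has $\log(1/x_i)\ge(1-o(1))\log m$. ∎

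In this regime, the leader needs four nats of hidden action for each nat of type information per payoff parameter.

## 5 Online Learning for Optimal Signaling

Li and Zhu also consider a leader who meets a new follower in each of $T$ rounds, with types drawn independently from an unknown prior $\mu^*$. Her gap is $T\cdot\operatorname{OPT}(\mu^*)$ minus her total payoff, where $\operatorname{OPT}(\mu^*)$ is the optimal signaling payoff under $\mu^*$. We allow her to know all payoff matrices and to observe the true type after each round.

Theorem 1 suggests a hard instance: place the set of possible types above the threshold and the support of $\mu^*$ below it.

**Theorem 3.** *Fix $N\ge2$ and $\epsilon\in(0,1/2)$. There is $c_\epsilon>0$ such that, for all large $M$, some $M\times N$ deterrence game with $e^{O(M\log M)}$ types has the following property. For every learning algorithm and every $T\le(c_\epsilon M)^{M(N-1)/4}$, there is a prior under which the expected gap is at least $(1-1/N-\epsilon)T$.*

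*Proof.* Use Gaussian payoffs. Let $K=\lfloor(a_1M)^{D/4}\rfloor$ and $K'=K\lceil a_2^{D/4}\rceil$. Choose the constant $a_1$ small, and then $a_2$ large, so that for large $M$:

- with $K$ types, construction (7) with $r=M$ earns at least $1-\epsilon/3$ in expectation;
- with $K'$ equally likely types and ties favoring the leader, the optimal payoff $V'$ has expectation at most $1/N+\epsilon/3$.

Draw a game with $K'$ types and split their indices into $K$ equal blocks. Choose one representative from each block, uniformly and independently, and let $\mu^*$ be uniform on the representatives.

The representatives have i.i.d. payoff matrices. Applying (7) to them, with constant signals for all other reports, gives $\mathbb E\operatorname{OPT}(\mu^*)\ge1-\epsilon/3$. We can therefore fix a game for which
$$\mathbb E_{\mu^*}\operatorname{OPT}(\mu^*)-V'\ge1-1/N-2\epsilon/3.$$

Condition on the history before any round and on the commitment chosen in that round. The next follower comes from an already visited block with probability at most $T/K$. The representative of every other block is still uniform within that block. As payoffs lie in $[0,1]$, the learner earns at most $T/K+V'$ in expectation.

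With $c_\epsilon=a_1/2$ and $M$ large, we have $T/K\le\epsilon/3$. The claimed bound thus holds on average over $\mu^*$, and hence for some $\mu^*$. ∎

Theorems 3–5 of Li and Zhu state bounds of the form $\sqrt T$ times a polynomial in $M$, $\log T$ and the logarithm of the number of types. At the largest horizon above, such bounds are $o(T)$, and the failure probabilities stated there tend to zero. Expected regret against the best commitment in hindsight is at least the expected gap. Those three bounds therefore cannot hold with absolute hidden constants.

There is no conflict with the $\sqrt{KT}$ regret that Bernasconi et al. (2023) obtain for persuasion with type reporting. For the benchmark without signaling, logarithmic dependence on the number of types is achievable (Personnat et al., 2025).

## 6 Conclusion

In random deterrence games satisfying Assumption 1, signaling raises the number of types a leader can offset from $O(M)$ to $M^{M(N-1)/4}e^{O(M)}$, and no signaling commitment goes further. Both directions come from one comparison. An imperfectly matched signal costs the follower about $K^{-2/D}$, while disobeying a recommendation spread over $r$ actions gains him about $r^{-1/2}$.

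We have not determined the exact limiting payoff inside the critical window. Our assumptions also exclude discrete payoff distributions and followers who favor one action on average.

## Appendix: Full Proofs

### Proof of Proposition 1

For $x\in\Delta_M$, let $A_{x,j}$ be the set of payoff matrices for which $j$ is a best response to $x$. The vector $\sum_ix_iF_i$ has a permutation-invariant density, so $A_{x,j}$ has probability $1/N$. Playing a row with mean $b$ proves the lower bound.

For fixed $j$, each $A_{x,j}$ is an intersection of $N-1$ sets from classes of VC dimension at most $M$. By Sauer's lemma, the class of all $A_{x,j}$ has VC dimension at most $CM$. For a class of VC dimension $d$, the expected largest deviation between probabilities and frequencies in $K$ i.i.d. samples is $O(\sqrt{d/K})$ (Vershynin, 2018, Theorem 8.3.23).

The leader's payoff at $x$ is at most
$$\sum_j\Big(\sum_ix_iL_{ij}\Big)\frac{|\{\theta:F^\theta\in A_{x,j}\}|}K.$$
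This is at most $b$ plus $N$ times the largest deviation. ∎

### Proof of Lemma 1

Let $G(y)=\mathbb E\big[(|y|^2+|y-F|^2)\varphi(y-F)\big]$. At each $y$, both $\hat q$ and $\delta^2\nabla\hat q$ are averages of $K$ i.i.d. terms, with means $q$ and $\delta^2\nabla q$. Bounding variances by second moments and using $\varphi\le\delta^{-D}$ gives
$$\mathbb E\mathcal E\le2(K\delta^D)^{-1/2}\int\sqrt G.$$

Write $\|y\|=\sum_i|y_i|$ and $U=\|F\|+\|Z\|$. Since $\delta\le1$, each of $|Y|$, $\|Y\|$ and $|Y-F|$ is at most $U$. By Cauchy–Schwarz,
$$\Big(\int\sqrt G\Big)^2\le\int e^{-\|y\|}dy\int G(y)e^{\|y\|}dy\le C^M\,\mathbb E[2U^2e^U]\le4C^M\,\mathbb Ee^{2U}.$$
The last expectation factors over rows, and each factor is finite by (1). Hence $\mathbb E\mathcal E\le C_0^M(K\delta^D)^{-1/2}$ for a constant $C_0\ge1$.

Take $C_1=(e^3C_0)^2$. Then $K\delta^D=C_1^D\ge C_1^M$, which proves the lemma. ∎

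### Proof of Lemma 3

*Regular types.* For $\tau\ne\mathrm{id}$, define
$$\psi_\tau(f)=\begin{cases}\frac12|\pi(f)-\pi(f\circ\tau)|^2&\text{if $\tau$ is a permutation},\\ \Lambda(f)-\Lambda(f\circ\tau)&\text{otherwise}.\end{cases}$$
These functions have a common Lipschitz constant $C_2$.

Each has positive mean under $p$. For a permutation, this holds because the coordinates of $f$ are almost surely distinct. For the other case, consider $v\mapsto\mathbb E\log\sum_jv_je^{f_j}$ on $\Delta_N$. This function is symmetric, and it is strictly concave because $f$ has a density. Its unique maximizer is therefore the uniform vector, where it equals $\mathbb E\Lambda(f)$. At the nonuniform vector $v_j=|\tau^{-1}(j)|/N$, it equals $\mathbb E\Lambda(f\circ\tau)$.

Set
$$\nu^2=\mathbb E|f|^2,\quad\rho=\tfrac14\min_{\tau\ne\mathrm{id}}\mathbb E\psi_\tau(f),\quad\gamma=\min\Big\{\frac12,\frac\rho{2\nu C_2}\Big\},\quad\zeta=\frac{R(1)-R(1-\gamma)}2.$$
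Call $F$ regular if:

- (a) $\frac1M\sum_i|F_i|^2\le4\nu^2$;
- (b) $\frac1M\sum_i\psi_\tau(F_i)\ge2\rho$ for every $\tau\ne\mathrm{id}$;
- (c) $\frac1M\sum_iI(\pi((1-\gamma)F_i))\le R(1)-\zeta$ and $\frac1M\sum_iI(\pi((1+\gamma)F_i))\ge R(1)$.

By Chebyshev's inequality, a type is regular with probability at least $1-C/M$. Condition (c), continuity and strict monotonicity give part 1, with $|\beta_\theta-1|\le\gamma$. Conditions (a) and (b) then give
$$\frac1M\sum_i\psi_\tau(\beta_\theta F_i^\theta)\ge2\rho-2\nu C_2\gamma\ge\rho.\tag{9}$$

*The advantage.* For regular $\theta$ and $\theta'$, equations (4) and (6) imply
$$\Gamma_\theta(\theta',\tau)=\frac1M\sum_i\Big[\Lambda(\beta_\theta F_i^\theta)-\Lambda(\beta_\theta F_i^\theta\circ\tau)+\mathrm{KL}\big(P_i^{\theta'}\,\|\,\pi(\beta_\theta F_i^\theta\circ\tau)\big)\Big].$$
If $\tau$ is not a permutation, this is at least $\rho$ by (9). If $\tau$ is a permutation, the $\Lambda$ terms cancel, and Pinsker's inequality gives
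$$\Gamma_\theta(\theta',\tau)\ge\frac1{2M}|P^{\theta'}-P^\theta\circ\tau|^2.\tag{10}$$
For $\theta'=\theta$ and $\tau\ne\mathrm{id}$, this is again at least $\rho$ by (9), which suffices because $m\ge1$.

*Separation from other types.* Fix $\beta\in[1/2,3/2]$. The map $f\mapsto v=\pi(\beta f)$ is injective on $H$. Its derivative is $\beta(\operatorname{diag}v-vv^{\mathsf T})$, whose eigenvalues on $H$ are at least
$$\beta\min_jv_j\ge e^{-3|f|}/(2N).$$
By (1), the density of $\pi(\beta f)$ on the simplex is therefore at most $C$. The matrix with rows $\pi(\beta F_i)$ thus has density at most $C^M$ on an affine space of dimension $D\ge M$.

A ball of radius $s$ in that space has volume at most $(s\sqrt{2\pi e/D})^D$. So there is a constant $C_3\ge1$ such that, for every $\lambda>0$, this matrix lies within $(1+2\nu)\lambda\sqrt M$ of any fixed matrix with probability at most $(C_3\lambda)^D$.

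Take $\lambda=K^{-1/D}/(eC_3)$. Choose a grid in $[1/2,3/2]$, with at most $2/\lambda$ points, that comes within $\lambda$ of every point of the interval. Condition on a regular $F^\theta$. Suppose that a regular $\theta'\ne\theta$ and a permutation $\tau$ satisfy
$$|P^{\theta'}-P^\theta\circ\tau|\le\lambda\sqrt M.$$
By (a), rounding $\beta_{\theta'}$ to the grid moves $P^{\theta'}$ by at most $2\nu\lambda\sqrt M$. A union bound over types, permutations and grid points bounds the probability of this event by
$$K\cdot N!\cdot\frac2\lambda\cdot(C_3\lambda)^D\le Cm^{1/4}e^{-D}\le\frac CM.$$
Outside this event, (10) gives $\Gamma_\theta(\theta',\tau)\ge\lambda^2/2=c\,m^{-1/2}$. ∎

### Proof of Theorem 2, part 3

Assume $m/M\to a\in(0,\infty)$.

*The lower bound.* Fix $t\in(0,1]$, and let $e_1$ be the first unit vector of $\mathbb R^N$. Put
$$s^\theta=\frac1{\sqrt M}\sum_iF_i^\theta,\qquad v^\theta=\pi(s^\theta+te_1),\qquad w_\theta=\frac{I(v^\theta)}{\sqrt M}.$$
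For large $M$ we have $m\le M^2$ and $0\le w_\theta\le(\log N)/\sqrt M\le\zeta$, so Lemma 3 applies. Let $x$ be uniform, and give each regular report the scheme with rows
$$Q_i^\theta=\frac{v^\theta+P_i^\theta}{2M}.$$

Fix a type $\theta$, and abbreviate $s=s^\theta$ and $\beta=\beta_\theta$. Twice his utility from a plan $(\theta',\tau)$ with $\theta'$ regular is
$$\frac1{\sqrt M}\langle s\circ\tau,v^{\theta'}\rangle+\frac1M\langle F^\theta\circ\tau,P^{\theta'}\rangle.$$
Multiply by $\beta$ and apply (4) to the first term. The resulting $I$ term is exactly the price $w_{\theta'}$. Use (5) for the truthful plan and $\mathrm{KL}\ge0$ for the deviation. Then $2\beta$ times the advantage of $(\theta,\mathrm{id})$ over $(\theta',\tau)$ is at least
$$\Gamma_\theta(\theta',\tau)+\frac1{\sqrt M}\Big[\Lambda(\beta s)-\Lambda(\beta s\circ\tau)-\tfrac12\big(t+|\beta-1|\,|s|\big)^2\Big].\tag{11}$$

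We have $\mathbb E|s|^2=\nu^2$. Moreover, $\beta\to1$ in probability. To see this, apply the law of large numbers to the left side of (6) at $\beta=1\pm\epsilon$, and use strict monotonicity together with $w_\theta\to0$.

Work on the event of Lemma 3. If $\tau$ is not a permutation, (11) is at least $c-o_{\Pr}(1)$. If $\tau$ is a permutation, $\sqrt M$ times (11) is at least $ca^{-1/2}-t^2/2-o_{\Pr}(1)$. These error terms do not depend on $\theta'$.

Take $t$ to be a sufficiently small constant multiple of $\min\{1,a^{-1/4}\}$. With probability tending to one, $Q^\theta$ is then the unique optimal outcome for type $\theta$. It pays the leader
$$\frac12\Big(v_1^\theta+\frac1M\sum_iP_{i1}^\theta\Big).$$
The average over $i$ tends to $1/N$ in probability, by symmetry, the law of large numbers and $\beta\to1$.

Symmetry also gives $\mathbb E\pi(s)_1=1/N$. The derivative of $v_1^\theta$ in $t$ is $v_1^\theta(1-v_1^\theta)\ge0$. It is at least $c$ throughout $[0,1]$ when $|s|\le2\nu$, an event of probability at least $3/4$. Hence $\mathbb Ev_1^\theta\ge1/N+ct$, and so $V_*\ge1/N+ct/2$.

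*The bound away from one.* Take $\delta$ from Lemma 1 and work on the event $\mathcal E\le e^{-M}$. Fix $\epsilon\in(0,1/8]$, and suppose that some commitment earns at least $1-\epsilon^2$. Applying (8) to singletons gives
$$|x|^2\le\max_ix_i\le2\epsilon^2+o(1).$$

Call an outcome of this commitment *good* if it has mass at most $\epsilon$ outside column $1$. By Markov's inequality, at least a $1-\epsilon$ fraction of the types choose good outcomes. Let $\mathcal O'\subseteq\mathcal O$ consist of all column permutations of good outcomes. This set is admissible.

Types that chose good outcomes can keep them as optimal choices in $\mathcal O'$. Let the other types choose optimally in $\mathcal O'$. The leader's average payoff from these choices is at least $1-2\epsilon\ge3/4$.

Each $O\in\mathcal O'$ has the form $xe_j^{\mathsf T}+B$ for some $j$, where $|B_i|\le2x_i$ and $\sum_i|B_i|\le2\epsilon$. By Cauchy–Schwarz,
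$$|\langle O,\Xi\rangle|\le\Big|\sum_ix_i\Xi_i\Big|+2\sqrt\epsilon\Big(\sum_ix_i|\Xi_i|^2\Big)^{1/2}.$$
It follows that
$$\kappa(\mathcal O')\le\sqrt J\,(|x|+2\sqrt\epsilon)\le C\sqrt\epsilon+o(1).$$
Lemma 2, applied to $\mathcal O'$ with $S=[M]$, now gives
$$\frac14\le\frac34-\frac1N\le CM^{1/4}\big(\delta^2\kappa(\mathcal O')+e^{-M}\big)^{1/2}\le C(\epsilon/a)^{1/4}+o(1).$$
This is impossible for large $M$ when $\epsilon$ is a sufficiently small constant multiple of $\min\{1,a\}$. For that $\epsilon$, we have $V_{\rm sig}\le1-\epsilon^2$ with probability tending to one, and hence $V_*\le1-c\min\{1,a^2\}$. ∎
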